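# Uniform Propriety and the Safe Adjustment of Probabilistic Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adjustment changes a probabilistic classifier so that its average prediction equals the class distribution of new data. For a single Bregman divergence this can be done without labels and without increasing the loss. When a whole family of proper scoring rules is in use, different rules call for different adjustments, and labelled data may be needed to satisfy them all.

This paper determines exactly when finitely many labels are enough. The result covers every number $k$ of classes and every family of proper scoring rules with values in $[0,1]$. Neither continuity nor strictness is assumed. Guarantees are distribution-free and hold in expectation, up to an arbitrarily small error $\varepsilon$. A family allows safe adjustment if and only if it is *uniformly proper*: on a large sample, no rule in it makes wrong predictions look noticeably better than the true posterior probabilities, even when the rule is picked after the labels are seen. An equivalent condition is that a certain shattering dimension is finite at every scale.

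The same condition characterizes two tasks that appear much more demanding: calibrating a classifier without raising any loss in the family, and omniprediction against finitely many classifiers. For adjustment and omniprediction against two classifiers, the numbers of labels agree up to a factor polynomial in $k/\varepsilon$ and a polynomial change of accuracy. The results concern the number of labels, and no efficient algorithm is claimed.

**Keywords:** dataset shift, probabilistic classification, adjustment, calibration, proper scoring rules, omniprediction, sample complexity

## 1 Introduction

A probabilistic classifier reports a probability for each of $k$ classes. As an example, consider a diagnostic model that is moved to a new country, where the frequencies of the diseases are different. Its average prediction no longer matches those frequencies. Removing this mismatch is called *adjustment* [Kull and Flach, 2015]. It is a weak form of calibration, since it constrains only one average.

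An adjustment should not make the classifier worse. In "Dataset Shift and the Adjustment of Probabilistic Classifiers" [Heiser, 2018], see also [Heiser et al., 2019], bounded general adjustment (BGA) was shown to achieve this for a given Bregman divergence, using only the new class distribution. However, BGA depends on the divergence. In the experiments of that thesis, adjusting for Brier score often increased log loss. The users of a diagnostic model have many different costs, and each set of costs defines its own proper scoring rule. An adjustment is *safe* for a family of rules if it raises none of their losses by more than a small tolerance.

Several questions arise. Which families allow safe adjustment, if some labels from the new distribution are available? The thesis closes by suggesting that adjustment may help when calibration is out of reach. Is there a family for which safe adjustment is possible but safe calibration is not? And how does adjustment compare with *omniprediction* [Gopalan et al., 2022], where one classifier has to match the best of several under every rule?

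Adjustment looks like by far the easiest of these tasks. There is only one classifier to compete with, and each requirement is trivial alone: the original classifier is safe, and a constant classifier is adjusted. This paper shows that the three tasks are nevertheless possible for exactly the same families of $[0,1]$-valued proper rules, and it identifies those families. If a family allows even approximate safe adjustment, then any $M$ classifiers can be merged into one exactly adjusted classifier that is nearly as good as the best of them under every rule in the family. The extra cost is polynomial in $k/\varepsilon$ and logarithmic in $M$, after a polynomial change of accuracy.

In Section 2, the tasks are defined and earlier work is reviewed. In Section 3, the main theorem is stated. It is proved in Sections 4 to 6, with the central argument in Section 5. In Section 7, it is applied to some families. Section 8 concludes.

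## 2 Loss, Harm and Labels

Section 2.1 fixes the notation for scoring rules, and Section 2.2 defines the three tasks. Section 2.3 reviews what is known about them. Section 2.4 lists the standard inequalities used later.

### 2.1 Proper Scoring Rules

Let $k\ge2$ and $[k]=\{1,\dots,k\}$. Denote the probability simplex by $\Delta$ and its vertices by $e_1,\dots,e_k$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and logarithms are natural.

**Definition 1 (Bounded Proper Scoring Rule).** *A rule is a function $\ell:\Delta\times[k]\to[0,1]$ such that $\ell(q,q)\le\ell(a,q)$ for all $a,q\in\Delta$. Here $\ell(a)=(\ell(a,j))_{j\in[k]}$ and $\ell(a,q)=\langle\ell(a),q\rangle$.*

Throughout, $\mathcal L$ is a nonempty family of rules. The entropy of a rule is $h(q)=\ell(q,q)=\min_a\ell(a,q)$, and its divergence is $d(a,q)=\ell(a,q)-h(q)\in[0,1]$. The entropy is concave, $d(a,\cdot)$ is convex, and $d(a,a)=0$. Both $\ell(a,\cdot)$ and $h$ are $\frac12$-Lipschitz on $\Delta$.

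The following fact takes the place of differentiability.

**Proposition 2.** *Let $f$ be concave and $\frac12$-Lipschitz on $\Delta$, and let $b_t=b_0+tz\in\Delta$ for $t=0,\dots,L$. The second differences $2f(b_t)-f(b_{t+1})-f(b_{t-1})$, for $0<t<L$, are nonnegative and sum to at most $\|z\|$.*

*Proof.* Nonnegativity is concavity. The sum telescopes to $[f(b_1)-f(b_0)]-[f(b_L)-f(b_{L-1})]$. □

### 2.2 Three Tasks

The shifted data follow an arbitrary distribution $P$ on $\mathcal X\times[k]$. The instance space $\mathcal X$ is finite, but no bound may depend on its size. Denote the distribution of $X$ by $\mu$ and the class distribution by $\pi$. A classifier is a map $a:\mathcal X\to\Delta$, and its expected loss is $L_\ell(a)=\mathbb E\,\ell(a(X),Y)$.

A *procedure with $n$ labels* receives $\mu$, $\pi$, classifiers $p^1,\dots,p^M$, and $n$ independent draws from $P$. It returns a classifier. It may use a random seed, which is taken to have finitely many values so that measurability is never an issue.

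**Definition 3 (Harm, Adjustment Error and Calibration Error).**

$$\operatorname{harm}(a)=\max\Big\{0,\ \sup_{\ell\in\mathcal L,\ s\le M}\big[L_\ell(a)-L_\ell(p^s)\big]\Big\},$$

$$\operatorname{adj}(a)=\|\mathbb E\,a(X)-\pi\|,\qquad \operatorname{cal}(a)=\sum_{v\in a(\mathcal X)}\big\|\mathbb E\big[(e_Y-v)\mathbf 1\{a(X)=v\}\big]\big\|.$$

The last quantity is the usual expected calibration error. The triangle inequality gives $\operatorname{adj}\le\operatorname{cal}$.

**Definition 4 (Label Complexities).** *Each number below is the least $n$, or $\infty$ if there is none, for which some procedure with $n$ labels meets the requirement for all $\mathcal X$, all $P$ and all input classifiers.*

| Task | Number | Input classifiers | Requirement |
|---|---|---|---|
| Safe adjustment | $n_{\rm adj}(\varepsilon)$ | one | $\mathbb E[\operatorname{harm}+\operatorname{adj}]\le\varepsilon$ |
| Safe calibration | $n_{\rm cal}(\varepsilon)$ | one | $\mathbb E[\operatorname{harm}+\operatorname{cal}]\le\varepsilon$ |
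| Omniprediction | $n_M(\varepsilon)$ | $M$ | $\mathbb E\operatorname{harm}\le\varepsilon$ |

Since the rules are proper, predictions are scored as reported, without post-processing that depends on the rule.

### 2.3 Earlier Work

**Adjustment Without Labels** BGA handles one divergence at a time. In a general setting of Bregman projections, [Mohri et al., 2025] give impossibility results for improving a whole family of divergences at once. They do not characterize what labelled data can achieve.

**Omniprediction** With two classes, omniprediction for all bounded proper rules costs about as much as minimizing one loss [Okoroafor et al., 2025]. Multiclass algorithms were given in [Hu et al., 2026]. The closest work is [Rivkin et al., 2026]. It finds nearly tight rates for Lipschitz losses, and it proves that omniprediction for all bounded proper rules is impossible when $k\ge3$, already against two classifiers. Its lower bounds hide independent labels at many instances, as Section 5 does, but they use losses constructed for the purpose. Here the family is arbitrary, and the adjuster competes with only one classifier.

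**Relations Between the Tasks** An individual omnipredictor can be far from adjusted [Casacuberta et al., 2026]. The equivalence below is therefore a statement about tasks and not about individual solutions. For binary outcome indistinguishability, the sample complexity is governed by the fat-shattering dimension of the tests [Hu et al., 2022]. Section 7 shows that the fat-shattering dimension of the losses does not govern safe adjustment.

### 2.4 Standard Inequalities

**(I1)** [Marton, 1986] Let $\nu$ be a distribution and $\nu_0$ a product distribution on $[k]^m$. They can be coupled so that the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(\nu\|\nu_0)/(2m)}$.

**(I2)** Let $f_1,\dots,f_r$ be functions of $m$ independent variables, each changing by at most $2/m$ when one variable changes. Then
$$\mathbb E\max_sf_s\le\max_s\mathbb Ef_s+\sqrt{2\log r/m}.$$
This follows from the bound $\mathbb Ee^{\lambda(f_s-\mathbb Ef_s)}\le e^{\lambda^2/(2m)}$ [McDiarmid, 1989].

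**(I3)** The empirical distribution $\hat q$ of $m$ independent draws from $q\in\Delta$ satisfies $\mathbb E\|\hat q-q\|\le\sqrt{k/m}$.

**(I4)** For distributions on a finite set, $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^f$.

## 3 Propriety Made Uniform

Under one proper rule, the true posterior probabilities are best in expectation. A family can lose this property if the rule is chosen after the labels are known. The next definition measures by how much.

**Definition 5 (Uniform Propriety).** *Let*
$$\Pi_m=\sup_{p,q\in\Delta^m}\ \mathbb E\ \sup_{\ell\in\mathcal L}\ \frac1m\sum_{i=1}^m\big[\ell(q_i,Y_i)-\ell(p_i,Y_i)\big],$$
*where the labels $Y_i\sim q_i$ are independent. The family $\mathcal L$ is uniformly proper if $\Pi_m\to0$.*

Taking $p=q$ shows that $\Pi_m\ge0$.

There is also a combinatorial way for propriety to fail. A vector $t$ with $\langle t,q\rangle<\ell(q,q)$ is too good to be the loss vector of any prediction. A family may still deliver the losses in $t$ on all the labels that actually occur.

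**Definition 6 (Shattering).** *Let $\gamma>0$. Predictions $p_1,\dots,p_D$ are $\gamma$-shattered if there are $q\in\Delta$ and $t\in[0,1]^k$ with the following property. For every $y\in[k]^D$, some $\ell\in\mathcal L$ satisfies*
$$\ell(q,q)\ge\langle t,q\rangle+\gamma\qquad\text{and}\qquad\ell(p_i,y_i)\le t_{y_i}\ \text{ for all }i.$$
*The supremum of such $D$, or zero if there is none, is denoted by $\dim_\gamma(\mathcal L)$.*

**Theorem 7 (Main Theorem).** *For every $k\ge2$ and every nonempty family $\mathcal L$ of proper scoring rules with values in $[0,1]$, the following are equivalent.*

1. *$n_{\rm adj}(\varepsilon)<\infty$ for all $\varepsilon>0$.*
2. *$n_{\rm cal}(\varepsilon)<\infty$ for all $\varepsilon>0$.*
3. *$n_2(\varepsilon)<\infty$ for all $\varepsilon>0$.*
4. *$n_M(\varepsilon)<\infty$ for all $M$ and all $\varepsilon>0$.*
5. *$\mathcal L$ is uniformly proper.*
6. *$\dim_\gamma(\mathcal L)<\infty$ for all $\gamma>0$.*

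*Moreover, there is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$, and let $n$ be the smaller of $n_{\rm adj}((\varepsilon/k)^C)$ and $n_2((\varepsilon/k)^C)$. Then*
$$(k/\varepsilon)^C\,\big(n+\log(M+1)\big)$$
*labels suffice to return an exactly adjusted classifier with expected harm at most $\varepsilon$ against any $M$ classifiers.*

## 4 From Uniform Propriety to an Adjuster

The idea of this section is that a Bayesian who has seen enough labels can act as if the predictive probabilities were the truth. Section 4.1 reduces the problem to the Bayesian case and makes this idea precise. Section 4.2 derives the guarantees.

### 4.1 Predicting with a Prior

The first lemma is the minimax step used in the study of forecast testing [Sandroni, 2003].

**Lemma 8.** *Let $\mathcal P$ be a set of distributions on $\mathcal X\times[k]$ and $\mathcal A$ a set of classifiers. Let $\operatorname{err}(a,P)$ be bounded and Lipschitz in $P$, uniformly over $a\in\mathcal A$. Suppose that for every finitely supported prior on $\mathcal P$, some map from $n$ labelled instances to $\mathcal A$ has average error at most $B_0$. Then for every $B>B_0$, some finite mixture of such maps has expected error at most $B$ for all $P\in\mathcal P$.*

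*Proof.* The expected errors of all maps are Lipschitz in $P$ with a common constant. So $\mathcal P$ can be replaced by a finite net at an arbitrarily small cost. The vectors of expected errors on this net form a bounded set in a finite-dimensional space. The maps can therefore be replaced by finitely many, again at an arbitrarily small cost. Von Neumann's minimax theorem finishes the proof. □

Draw $P$ from a finitely supported prior, and then draw pairs $(X_1,Y_1),(X_2,Y_2),\dots$ independently from $P$. Write $D_t$ for the first $t$ pairs. Let $a_t(x)$ be the distribution of $Y_{t+1}$ given $D_t$ and $X_{t+1}=x$. The next lemma is a form of the pinning argument of [Montanari, 2008, Raghavendra and Tan, 2012].

**Lemma 9.** *For all integers $m,T\ge1$ there is a $t<mT$ with the following property. Given $D_t$ and $X_{t+1},\dots,X_{t+m}$, let $\nu$ be the distribution of $(Y_{t+1},\dots,Y_{t+m})$, and let $\nu_0=\bigotimes_ia_t(X_{t+i})$. Then*
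$$\mathbb E\,\mathrm{KL}(\nu\|\nu_0)\le m\log k/T.$$

*Proof.* Let $H_t\in[0,\log k]$ be the Shannon entropy of $Y_{t+1}$ given $X_{t+1}$ and $D_t$. By exchangeability, $H_t$ is nonincreasing. Some $t\in\{0,m,\dots,(T-1)m\}$ has $H_t-H_{t+m}\le\log k/T$.

The expected cross entropy of $\nu$ relative to $\nu_0$ is $mH_t$. Expand the entropy of $\nu$ by the chain rule, and condition each term on all other labels in the block. This shows that its expectation is at least $mH_{t+m-1}\ge mH_{t+m}$. Subtracting gives the claim. □

### 4.2 The Guarantees

**Theorem 10.** *Let $m,T,M\ge1$ be integers and let*
$$B>\Pi_m+\sqrt{2\log(M+1)/m}+\sqrt{2\log k/T}.$$

*(a) Some procedure with $mT$ labels always returns an exactly adjusted classifier and has expected harm at most $B$. If adjustment is not required, it need not use $\mu$ or $\pi$.*

*(b) If $\mathcal L$ is uniformly proper, then $n_{\rm cal}(\varepsilon)<\infty$ for all $\varepsilon>0$.*

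*(c) Suppose the input classifiers are strictly positive, and let $\operatorname{harm}_{\log}$ be the harm under log loss. Some procedure with $mT$ labels always returns an exactly adjusted classifier and has*
$$\mathbb E[\operatorname{harm}+\operatorname{harm}_{\log}]\le B+\log(M+1)/m+\log k/T.$$

*Proof.* Fix a prior and take $t$ from Lemma 9. Let $\tilde a$ be any classifier computed from $D_t$ with $\|\tilde a(x)-a_t(x)\|\le2\gamma$ for all $x$.

For a fixed classifier, harm and cal are convex functions of the distribution. Given $P$ and $D_t$, the empirical distribution of the next $m$ pairs has mean $P$. By Jensen's inequality it suffices to bound the expected empirical values on that block.

Condition on $D_t$ and the instances of the block. By (I1) and Lemma 9, the labels of the block can be coupled with independent labels drawn from the $\tilde a(X_{t+i})$. The overall expected fraction of disagreements is at most
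$$\omega=\sqrt{\log k/(2T)}+\gamma.$$
One label changes the empirical harm by at most $2/m$. Under the independent labels, the supremum over $\ell$ for each fixed $p^s$ has mean at most $\Pi_m$. Applying (I2) to these $M$ functions and the zero function gives
$$\mathbb E\operatorname{harm}(\tilde a)\le\Pi_m+\sqrt{2\log(M+1)/m}+2\omega.\tag{1}$$

(a) Take $\tilde a=a_t$ and $\gamma=0$. Let $\mathcal P$ consist of the distributions with the given $\mu$ and $\pi$. Given $D_t$, the next pair still has these marginals, so $\sum_x\mu(x)a_t(x)=\pi$. On samples that have probability zero under the prior, return the constant $\pi$. Now apply Lemma 8, with $\mathcal A$ the exactly adjusted classifiers. For the second claim, let $\mathcal P$ and $\mathcal A$ be unrestricted.

(b) Round $a_t$ to a $2\gamma$-net of $\Delta$ with $G$ points. One label changes the empirical calibration error by at most $2/m$. Under the independent labels its mean is at most $\sqrt{Gk/m}$, by (I3) and Cauchy–Schwarz. Thus $\mathbb E\operatorname{cal}(\tilde a)\le\sqrt{Gk/m}+2\omega$. Choose $\gamma$ small, then $m$ and $T$ large, and apply (1) and Lemma 8.

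(c) In the setting of (a), take $\tilde a=(1-\gamma)a_t+\gamma\pi$, which is exactly adjusted. Let
$$f(y)=\max\Big\{0,\ \max_s\sum_{i=1}^m\log\frac{p^s(X_{t+i})_{y_i}}{a_t(X_{t+i})_{y_i}}\Big\}.$$
Then $\mathbb E_{\nu_0}e^f\le M+1$. By (I4), Lemma 9 and Jensen's inequality,
$$\mathbb E\operatorname{harm}_{\log}(\tilde a)\le\log k/T+\log(M+1)/m-\log(1-\gamma).$$
On classifiers with $a(x)\ge\gamma\pi$, log loss is bounded on the classes that can occur. So Lemma 8 applies, and a small $\gamma$ gives the claim. □

## 5 From an Adjuster to Uniform Propriety

Suppose that a rule chosen with hindsight gives a bonus to certain predictions. An adjuster that receives these predictions has to move them, and it cannot afford to lose the bonus. It will follow that the bonus is available throughout the simplex. But at one well-chosen point, no rule can be lucky for many independent instances at once. The argument is related in spirit to payoff equivalence in mechanism design [Milgrom and Segal, 2002], although here only an average of the reports is constrained.

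Section 5.1 sets up the hidden labels. Section 5.2 turns a good procedure into a geometric property of single instances. Section 5.3 bounds the bonus away from the boundary of the simplex, and Section 5.4 handles the boundary.

### 5.1 Signals and Luck

Fix $0<\varepsilon<1$ and put
$$\rho=\frac{\varepsilon}{50k^2},\qquad\beta=4k^2\rho,\qquad\delta=\rho^2,\qquad\tau=\rho^{34},\qquad\eta=\rho^{70}.$$

Fix $N$ and $p,q\in\Delta^N$, and let $Z_i\sim q_i$ be independent. For each $z\in[k]^N$, choose $\ell_z\in\mathcal L$ within $\rho$ of the inner supremum in Definition 5. The expectation in that definition is then at most $\rho+\frac1N\sum_ig_i$, where
$$g_i=\mathbb E\big[\ell_Z(q_i,Z_i)-\ell_Z(p_i,Z_i)\big]\le1.$$
The average $\bar\ell=\mathbb E\,\ell_Z$ is a proper rule. From now on, $h$ and $d$ denote its entropy and divergence.

A *signal* says how the hidden variable $Z_i$ perturbs a posterior $b$ into $b+u_i(Z_i)$. Two kinds are used.

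- The *main signal* is $u_i(z)=(1-\beta)(e_z-q_i)$. For it, $b$ is *feasible* if $b\in(1-\beta)q_i+\beta\Delta$.
- For $j\ne l$, the two *pair signals* are $u_i(z)=\pm\delta(\mathbf 1\{z=j\}-q_{ij})(e_j-e_l)$. For them, $b\in\Delta$ is *feasible* if $b_j,b_l\ge\delta$.

There are at most $2k^2$ signals. Each has mean zero, and $b+u_i(Z_i)\in\Delta$ for feasible $b$.

For a given instance and signal, define the following, where the index $i$ is dropped when it is clear:
$$J(a)=-\mathbb E\langle\ell_Z(a),u_i(Z_i)\rangle,\qquad F(a,b)=\bar\ell(a,b)-J(a),\qquad\varphi(b)=\inf_aF(a,b),$$
$$r(a,b)=F(a,b)-\varphi(b),\qquad\Lambda(b)=h(b)-\varphi(b)=\sup_a\,[J(a)-d(a,b)].$$
For feasible $b$, we have $F(a,b)=\mathbb E\,\ell_Z(a,b+u_i(Z_i))$. So $J(a)$ is the bonus of the prediction $a$, and $r\ge0$ is its regret. The quantity $\Lambda(b)$ is called the *luck* at $b$. The function $\varphi$ is concave and $\frac12$-Lipschitz, so $\Lambda$ is 1-Lipschitz. For every $a$,
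$$\Lambda(b)=J(a)-d(a,b)+r(a,b).\tag{2}$$

The bonus of the main signal is $(1-\beta)K$, and the bonuses of the pair signals are $\pm\delta K^{jl}$, where
$$K(a)=\bar\ell(a,q_i)-\mathbb E\,\ell_Z(a,Z_i),$$
$$K^{jl}(a)=-\mathbb E\big[(\mathbf 1\{Z_i=j\}-q_{ij})(\ell_Z(a,j)-\ell_Z(a,l))\big].$$
Note that $|K^{jl}|\le2q_{ij}(1-q_{ij})$. Since $e_z-q_i=\sum_{j\ne l}(\mathbf 1\{z=j\}-q_{ij})(e_j-e_l)$, every fixed $l$ satisfies
$$K=\sum_{j\ne l}K^{jl}.\tag{3}$$

**Lemma 11.** *Let $b$ be feasible for the main signal, with luck $\Lambda^{\rm main}(b)$, and let $q_{il}\ge1/k$. Then*
$$g_i\le\Lambda^{\rm main}(b)+2\beta+2k\rho+\sum_{j\ne l:\ q_{ij}\ge\rho}|K^{jl}(q_i)|.$$

*Proof.* By definition, $g_i=[K(p_i)-d(p_i,q_i)]-K(q_i)$, and the bracket is at most 1. Convexity gives $d(p_i,b)\le(1-\beta)d(p_i,q_i)+\beta$. Hence
$$\Lambda^{\rm main}(b)\ge(1-\beta)[K(p_i)-d(p_i,q_i)]-\beta\ge K(p_i)-d(p_i,q_i)-2\beta.$$
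Expand $K(q_i)$ by (3). Each term with $q_{ij}<\rho$ has absolute value at most $2\rho$. □

### 5.2 What a Procedure Reveals

An adjuster can compensate for a move at one instance by a move at another. It therefore gives no direct control over a single prediction. Control can be recovered for most instances in each of polynomially many directions, and this will be enough.

**Definition 12 (Tame Instance).** *An instance is tame for a signal if at least one of the following holds.*

*(A) For every feasible $b$ and every $\lambda\in[-1,1]^k$ with at most two nonzero entries, some $a\in\Delta$ has $r(a,b)+\langle\lambda,a-b\rangle\le\tau$.*

*(O) For every feasible $b$, some $a\in\Delta$ has $r(a,b)+d(a,b)\le\tau$.*

**Lemma 13.** *Suppose that $n_{\rm adj}(\eta)\le n$ or $n_2(\eta)\le n$, and that $N\ge(n+1)\eta^{-4}$. Then all but at most $2k^2\rho N$ instances are tame for every signal.*

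*Proof.* Fix a signal, a set $I\subseteq[N]$ with $|I|\ge\eta N$, and a feasible $b_i$ for each $i\in I$. Write $\operatorname{avg}$ for the average over $I$. Choose $f_i$ with $r_i(f_i,b_i)\le\eta$.

Given $Z$, let $X$ be uniform on $I$, and let the posterior at $i$ be $Q_i=b_i+u_i(Z_i)$. Run the procedure on the classifier $i\mapsto f_i$. In the omniprediction case, add the second classifier $i\mapsto b_i$. Denote the output at $i$ by $A_i$.

*Separating the rule from the output.* The class distribution is determined by the class counts of $Z_I=(Z_i)_{i\in I}$. Let $V$ consist of these counts and the $n$ labelled instances. The sampled instances are independent of $Z$, so the mutual information between $Z_I$ and $V$ is at most
$$k\log(N+1)+n\log k\le\eta^3N/2.$$
Here each of the two terms is at most $\eta^3N/4$, by the assumption on $N$.

For each value of $V$, use (I1) to couple the conditional distribution of $Z_I$ with its unconditional product distribution. Do this independently of the seed of the procedure, and add fresh coordinates outside $I$. The result is a copy $Z'$ of $Z$ that is independent of $(V,A)$ and satisfies
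$$\operatorname{avg}\mathbb P(Z_i\ne Z'_i)\le\sqrt{\eta^3N/(4|I|)}\le\eta/2.$$

Since $\ell_{Z'}\in\mathcal L$, the guarantee of the procedure gives
$$\operatorname{avg}\mathbb E\big[\ell_{Z'}(A_i,Q_i)-\ell_{Z'}(f_i,Q_i)\big]\le\eta.$$
Replacing $Q_i$ by $b_i+u_i(Z'_i)$ changes the left side by at most $\eta$. By independence, it then equals $\operatorname{avg}\mathbb E[F_i(A_i,b_i)-F_i(f_i,b_i)]$. Therefore
$$\operatorname{avg}\mathbb E\,r_i(A_i,b_i)\le3\eta.\tag{4}$$

*The adjustment case.* The mean of the class distribution is $\operatorname{avg}b_i$, so $\|\operatorname{avg}(\mathbb EA_i-b_i)\|\le\eta$. With (4), every $\lambda\in[-1,1]^k$ satisfies
$$\operatorname{avg}\mathbb E\big[r_i(A_i,b_i)+\langle\lambda,A_i-b_i\rangle\big]\le4\eta<\tau/2.$$
The set $I$ and the points $b_i$ were arbitrary. So for each fixed $\lambda$, fewer than $\eta N$ instances have a feasible $b$ with $r(a,b)+\langle\lambda,a-b\rangle>\tau/2$ for all $a$.

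Apply this to every signal and to every $\lambda$ as in (A) whose entries are multiples of $\tau/4$. There are at most $41k^2/\tau^2$ such vectors. At most $82k^4\rho^2N\le2k^2\rho N$ instances are excluded. Rounding any $\lambda$ as in (A) to this grid changes $\langle\lambda,a-b\rangle$ by at most $\tau/2$. The remaining instances thus satisfy (A).

*The omniprediction case.* The harm also bounds the excess loss under $\bar\ell$, which is an average of members of $\mathcal L$. Comparing with the second classifier and replacing $Q_i$ as before gives $\operatorname{avg}\mathbb E\,d(A_i,b_i)\le2\eta$. Adding (4) gives a total of $5\eta<\tau$. So for each signal, fewer than $\eta N$ instances violate (O). □

### 5.3 Moving Luck to an Edge

In this subsection, a pair $j\ne l$ is fixed. An *anchor* is a point $v\in\Delta$ with $v_j+v_l=1$ and $v_j,v_l\ge\frac13$. The first lemma carries luck to an anchor, and the second shows that a suitable anchor has almost none.

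**Lemma 14.** *Let an instance be tame for a pair signal on $(j,l)$, and let $v$ be an anchor. Then every $x\in\Delta$ with $x_j,x_l\ge\rho$ satisfies*
$$\Lambda(x)\le\Lambda(v)+31\delta\rho.$$

*Proof. Case (A).* Put $\zeta=\delta^2$, $\kappa=27\delta^2$ and $t=\delta^9$. Define
$$W(c)=\sup_a\big[J(a)-\zeta\,d(a,v)-(1-\zeta)\,d(a,c)\big],\qquad\psi(c)=\frac{v_j^2}{c_j}+\frac{v_l^2}{c_l}-1.$$
The function $W$ is continuous, and $|W-\Lambda|\le\zeta$. Since $|J|\le\delta$, we have $W\le\delta$ and $W(v)\ge-\delta$. The function $\psi$ is the chi-squared divergence of $v$ from $c$. It is convex, $\psi(v)=0$, and $\psi(c)\ge\|c-v\|^2$ by Cauchy–Schwarz.

Let $c$ maximize $W-\kappa\psi$ over the points of $\Delta$ with $c_j,c_l>0$. A maximizer exists because $\psi$ tends to infinity as either coordinate tends to zero. Comparing with $v$ gives $\kappa\psi(c)\le2\delta$, so
$$\frac1{9\min(c_j,c_l)}\le1+\psi(c)\le1+\frac2{27\delta}\le\frac1{9\delta}.$$
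Hence $c_j,c_l\ge\delta$, and $b=(1-\zeta)c+\zeta v$ is feasible.

The vector $\lambda=\kappa t\nabla\psi(c)$ has two nonzero entries, each of size at most $27t\le1$. Take $a$ from (A) for this $b$ and $\lambda$, and let $c'=c+t(a-c)$.

As a function of the prediction, the bracket defining $W(c)$ equals $-F(\cdot,b)$ plus a constant. Its value at $a$ is therefore $W(c)-r(a,b)$. Convexity and $d(a,a)=0$ give $d(a,c')\le d(a,c)$, so $W(c')\ge W(c)-r(a,b)$. By the maximality of $c$,
$$-r(a,b)\le\kappa\big(\psi(c')-\psi(c)\big)\le\langle\lambda,a-c\rangle+2\kappa t^2/\delta^3.$$
The last step uses the identity $\frac1{y'}-\frac1y+\frac{y'-y}{y^2}=\frac{(y'-y)^2}{y^2y'}$, with $y\ge\delta$, $y'\ge\delta/2$ and $|y'-y|\le t$.

Convexity of $\psi$ gives
$$\langle\lambda,b-c\rangle=\kappa t\zeta\langle\nabla\psi(c),v-c\rangle\le-\kappa t\zeta\,\psi(c).$$
Combining the last two displays with (A) yields $\kappa t\zeta\,\psi(c)\le\tau+2\kappa t^2/\delta^3$. Since $\tau=\delta^{17}$, it follows that $\psi(c)\le3\delta^4$ and $\|c-v\|\le2\delta^2$. Finally, $\psi(x)\le1/\rho$, so
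$$\Lambda(x)\le W(c)+\kappa\psi(x)+\zeta\le\Lambda(v)+4\delta^2+27\delta^2/\rho\le\Lambda(v)+31\delta\rho.$$

*Case (O).* Let $L=\lceil\delta^{-2}\rceil$, and divide the segment from $x$ to $v$ by equally spaced points $b_0,\dots,b_L$. All of them are feasible. For $0<s<L$, let $S_s$ be the second difference of $h$ at $b_s$, and take $a$ from (O) at $b_s$. Then
$$d(a,b_{s+1})=2d(a,b_s)-d(a,b_{s-1})+S_s\le2d(a,b_s)+S_s.$$
By (2), $\Lambda(b_{s+1})\ge J(a)-d(a,b_{s+1})\ge\Lambda(b_s)-\tau-S_s$. The $S_s$ sum to at most $2/L$ by Proposition 2, and the first step changes $\Lambda$ by at most $2/L$. Thus $\Lambda(x)\le\Lambda(v)+L\tau+4/L\le\Lambda(v)+5\delta^2$. □

**Lemma 15.** *There are an anchor $v$ and numbers $\sigma_i^{jl}\ge0$ with $\frac1N\sum_i\sigma_i^{jl}\le N^{-1/2}$ such that, for every instance and both pair signals on $(j,l)$,*
$$\Lambda_i(v)\le3\delta^2+\delta\sigma_i^{jl}.$$

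*Proof.* Let $w=\delta(e_j-e_l)$. There are at least $1/(3\delta)$ anchors spaced by $w$. By Proposition 2, one of them, $v$, has $2h(v)-h(v+w)-h(v-w)\le6\delta^2$.

Let $h_Z$ be the entropy of $\ell_Z$, so that $h=\mathbb Eh_Z$. Put
$$s_Z=\frac{h_Z(v+w)-h_Z(v-w)}{2\delta},\qquad S_Z=h_Z(v)-\frac{h_Z(v+w)+h_Z(v-w)}2.$$
Then $|s_Z|\le1$, $S_Z\ge0$ and $\mathbb ES_Z\le3\delta^2$. For $|\xi|\le1$, concavity gives $h_Z(v+\xi w)\ge h_Z(v)+\delta\xi s_Z-S_Z$.

The signals are $\pm\xi_iw$ with $\xi_i=\mathbf 1\{Z_i=j\}-q_{ij}$. By propriety, $\varphi_i(v)\ge\mathbb E\,h_Z(v\pm\xi_iw)$. This gives the bound with $\sigma_i^{jl}=|\mathbb E\,\xi_is_Z|$. The $\xi_i$ are independent and centred, with variance at most 1. Bessel's inequality gives $\sum_i(\sigma_i^{jl})^2\le1$, and Cauchy–Schwarz finishes the proof. □

By definition, $\pm\delta K^{jl}(a)-d(a,x)\le\Lambda(x)$. For an instance that is tame for both signs, the two lemmas therefore give
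$$|K^{jl}(a)|\le d(a,x)/\delta+32\rho+\sigma_i^{jl}\qquad\text{whenever }x_j,x_l\ge\rho.\tag{5}$$

### 5.4 Leaving the Boundary

Inequality (5) is useful only if $a$ has small divergence to a point well inside the simplex. A lucky prediction near the boundary need not have this property. The next lemma finds an almost equally lucky prediction that does.

**Lemma 16.** *Let an instance be tame for the main signal. Then there are a feasible $b$ and points $a,x\in\Delta$ with*
$$r(a,b)\le\rho,\qquad d(a,x)\le\rho^3,\qquad\min_jx_j\ge\rho.$$

*Proof.* Let $b^0=(1-\beta)q_i+(\beta/k)(1,\dots,1)$, and recall that $\beta/k=4k\rho$. Under (O), take $b=x=b^0$.

Under (A), let $L=\lceil\rho^{-5}\rceil$ and $s=2\rho/L$, and put $w_j=s(e_j-e_k)$ for $j<k$. Consider the grid
$$b^0+\sum_{j<k}t_jw_j,\qquad t_j\in\{1,\dots,L\}.$$
Its points are feasible, and all their coordinates are at least $2k\rho$. By Proposition 2, the second difference of $\varphi$ with step $w_j$ has grid average at most $2s/L$. So at some grid point $b$, all $k-1$ second differences are at most $2ks/L$.

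For each $j\in[k]$, apply (A) at $b$ with $\lambda=-\sqrt\tau\,e_j$. This gives a point $a^j$ with
$$r(a^j,b)\le2\sqrt\tau,\qquad a^j_j\ge b_j-\sqrt\tau\ge k\rho.$$
The mean $x$ of $a^1,\dots,a^k$ has all coordinates at least $\rho$.

Let $a$ and $a'$ be any two of these points, and let $j<k$. Expanding the inequality
$$F(a,b+w_j)+F(a',b-w_j)\ge\varphi(b+w_j)+\varphi(b-w_j)$$
gives
$$\langle\bar\ell(a')-\bar\ell(a),e_j-e_k\rangle\le\frac{2k}L+\frac{4\sqrt\tau}s\le\rho^4+4\rho^{11}\le\frac{\rho^3}2.$$
The same holds with $a$ and $a'$ exchanged. So any two coordinates of $\bar\ell(a)-\bar\ell(a')$ differ by at most $\rho^3$, and
$$d(a,a')\le d(a,a')+d(a',a)=\langle\bar\ell(a)-\bar\ell(a'),a'-a\rangle\le\rho^3.$$
Take $a=a^1$. Convexity gives $d(a,x)\le\rho^3$. □

**Theorem 17.** *Let $0<\varepsilon<1$ and $\eta=(\varepsilon/(50k^2))^{70}$. If $n_{\rm adj}(\eta)\le n$ or $n_2(\eta)\le n$, then $\Pi_N\le\varepsilon$ for all $N\ge(n+1)\eta^{-4}$.*

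*Proof.* Let $\sigma_i$ be the sum of $\sigma_i^{jl}$ over all ordered pairs. Consider an instance that is tame for every signal, and take $a,b,x$ from Lemma 16. By (3) and (5), $|K(a)|\le33k\rho+\sigma_i$. Then (2) gives $\Lambda^{\rm main}(b)\le34k\rho+\sigma_i$.

Applying (5) with both points equal to $q_i$ bounds the sum in Lemma 11 by $32k\rho+\sigma_i$. Hence
$$g_i\le68k\rho+8k^2\rho+2\sigma_i\le42k^2\rho+2\sigma_i.$$
By Lemma 13, the other instances contribute at most $2k^2\rho$ to the average of the $g_i$. Therefore
$$\rho+\frac1N\sum_ig_i\le\rho+44k^2\rho+2k^2N^{-1/2}\le50k^2\rho=\varepsilon.$$
Since $p$ and $q$ were arbitrary, $\Pi_N\le\varepsilon$. □

The proof is unchanged if the returned classifier makes randomized predictions, with its losses and its mean averaged over that randomness. In Lemma 13, $A_i$ is then one draw of the prediction at $i$.

## 6 Shattering

It remains to connect uniform propriety with the dimension. Section 6.1 reduces the question to labels that are pure noise. Section 6.2 treats that case and completes the proof of Theorem 7.

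### 6.1 Pure Noise Is Enough

Let $\Pi_m^0$ be defined like $\Pi_m$, but with $q_1=\dots=q_m$. It measures how far a classifier can be made to beat the constant one when the labels are independent of the instances.

**Lemma 18.** *If $\Pi_m^0\to0$, then $\Pi_N\to0$.*

*Proof.* Use the notation of Section 5.1, and put $\gamma=\delta\rho$. Partition $\Delta$ into finitely many cells of diameter at most $\gamma/2$. Fix a signal, a cell and a point $b$ in that cell. Let $I$ be the set of instances that have a feasible $b_i$ in the cell with $\Lambda_i(b_i)>\gamma$, and suppose it is nonempty. Choose $a_i$ with $F_i(a_i,b_i)<h(b_i)-\gamma$.

Given $Z$, draw labels independently from $b_i+u_i(Z_i)$ for $i\in I$. Unconditionally, they are independent with distributions $b_i$. Changing each of them independently, with probability at most $\gamma/4$, produces independent labels $Y_i\sim b$. These satisfy $\mathbb E\,\ell_Z(a_i,Y_i)\le h(b)-\gamma/2$.

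By (I3), the average of $\mathbb E\,\ell_Z(b,Y_i)$ over $I$ is at least $h(b)-\sqrt{k/|I|}$. So $\Pi^0_{|I|}+\sqrt{k/|I|}\ge\gamma/2$. This bounds $|I|$ independently of $N$, $p$ and $q$.

Apart from a bounded number of instances, the luck is thus at most $\gamma$ for every signal and every feasible point. For such an instance, $|K^{jl}(q_i)|\le\rho$ whenever $q_{ij},q_{il}\ge\rho$. Lemma 11 then gives $g_i\le10k^2\rho$. Hence $\Pi_N\le\varepsilon$ for all large $N$. □

### 6.2 Counting the Rules

The counting below adapts the weighted halving argument for partial concept classes [Alon et al., 2021].

**Theorem 19.** *The family $\mathcal L$ is uniformly proper if and only if $\dim_\gamma(\mathcal L)<\infty$ for all $\gamma>0$.*

*Proof.* Suppose that $D$ predictions are $\gamma$-shattered with witnesses $q$ and $t$. Draw the labels independently from $q$, and use the rule that Definition 6 provides. The average in Definition 5 is at least $\langle\ell(q)-t,\hat q\rangle\ge\gamma-\|\hat q-q\|$. So $\Pi_D\ge\gamma-\sqrt{k/D}$, and uniform propriety bounds $D$.

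Conversely, let $1/\gamma$ be an integer, $D=\dim_\gamma(\mathcal L)$ and $\Gamma=\{0,\gamma,\dots,1\}$. Fix $q$ and $p_1,\dots,p_m$. For $H\in\Gamma$, let $\mathcal L_H$ contain the rules with $H\le\ell(q,q)<H+\gamma$. Call $t\in\Gamma^k$ *low* if $\langle t,q\rangle\le H-\gamma$.

*A guessing process.* Fix $H$ and a low $t$. Say that $\mathcal C\subseteq\mathcal L_H$ *covers* $U\subseteq[m]$ if for every $y\in[k]^U$, some $\ell\in\mathcal C$ has $\ell(p_i,y_i)\le t_{y_i}$ on $U$. Covered sets have at most $D$ elements. So the number $s_i(\mathcal C)$ of covered subsets of $\{i,\dots,m\}$ is at most $(m+1)^D$.

At position $i$, let $\mathcal C_j=\{\ell\in\mathcal C:\ell(p_i,j)\le t_j\}$. A set $U\subseteq\{i+1,\dots,m\}$ that is covered by some $\mathcal C_j$ is covered by $\mathcal C$. If it is covered by all $k$ of them, then $\mathcal C$ also covers $U\cup\{i\}$. Consequently,
$$\sum_js_{i+1}(\mathcal C_j)\le(k-1)\,s_i(\mathcal C).$$

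Given $\ell\in\mathcal L_H$, start with $\mathcal C=\mathcal L_H$ and go through $i=1,\dots,m$. At each position, guess the least $j$ that minimizes $s_{i+1}(\mathcal C_j)$. If $\ell(p_i,j)\le t_j$, record a *miss* and replace $\mathcal C$ by $\mathcal C_j$.

The count $s_i(\mathcal C)$ never increases. It stays at least 1, because $\ell\in\mathcal C$ and so the empty set is covered. Each miss multiplies it by at most $1-1/k$. Hence there are at most $R=kD\log(m+1)$ misses. The set of misses determines all the guesses.

*Grouping the rules.* Put two rules in one group if they have the same $H$ and the same misses for every low $t$. There are at most $|\Gamma|(m+1)^{R|\Gamma|^k}=e^{O(\log^2m)}$ groups. In each group, all but $O(\log m)$ positions are a miss for no $t$.

At such a position $i$, let $w_{ij}$ be the least element of $\Gamma$ such that $\ell(p_i,j)\le w_{ij}$ for some rule in the group. Then $\ell(p_i,j)\ge w_{ij}-\gamma$ throughout the group. The vector $w_i$ is not low. Otherwise, the common guess $j$ for $t=w_i$ would have $\ell(p_i,j)>w_{ij}$ for the whole group, against the definition of $w_{ij}$. So $\langle w_i,q\rangle>H-\gamma$.

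Now draw $Y_i\sim q$ independently. Apply Hoeffding's inequality to the sum of $w_{i,Y_i}$ over these positions, and take a union bound over the groups. With probability $1-o(1)$, every $H$ and every $\ell\in\mathcal L_H$ satisfy
$$\frac1m\sum_i\ell(p_i,Y_i)\ge H-2\gamma-o(1),\qquad\frac1m\sum_i\ell(q,Y_i)\le H+\gamma+\|\hat q-q\|.$$
The error terms do not depend on $p$ or $q$. By (I3), $\limsup_m\Pi_m^0\le3\gamma$. Let $\gamma\to0$ and apply Lemma 18. □

*Proof of Theorem 7.* Statement 2 implies 1, and statement 4 implies 3. By Theorem 17, each of 1 and 3 implies 5. By Theorem 10, statement 5 implies 2 and 4. Theorem 19 shows that 5 and 6 are equivalent.

For the quantitative claim, let $\eta=(\varepsilon/(200k^2))^{70}$. Since $k/\varepsilon>2$, a large absolute $C$ gives $(\varepsilon/k)^C\le\eta$. Take
$$m=\big\lceil(n+1)\eta^{-4}+32\varepsilon^{-2}\log(M+1)\big\rceil,\qquad T=\lceil32\varepsilon^{-2}\log k\rceil.$$
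Theorem 17 gives $\Pi_m\le\varepsilon/4$, so Theorem 10(a) applies with $B=\varepsilon$. The product $mT$ obeys the stated bound when $C$ is large enough. □

## 7 Some Examples

Theorem 7 turns questions about procedures into questions about rules, and these often have short answers.

**Unions** Adjusters for two families may move predictions in conflicting directions. Nevertheless, if each of finitely many families allows safe adjustment, then so does their union. Indeed, (I2) gives
$$\Pi_m(\mathcal L_1\cup\dots\cup\mathcal L_r)\le\max_s\Pi_m(\mathcal L_s)+\sqrt{2\log r/m}.$$

**Two Classes** For $k=2$, propriety makes $\ell(a,1)$ nonincreasing in $a_1$. Suppose that $p$ and $p'$ are shattered with $p_1\le p'_1$, and label them 1 and 2. The resulting rule has $\ell(p')\le t$ in both coordinates, which contradicts propriety at $q$. So the family of all rules has dimension at most 1 and allows safe adjustment.

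**Breaking Ties** For $k\ge3$, let $\ell(a)=e_2$ if $a_1>a_2$ and $\ell(a)=e_1$ if $a_1<a_2$. Allow either value at each point with $a_1=a_2$. This is essentially the family used in [Rivkin et al., 2026]. Any distinct tied points are $\frac12$-shattered, with $q=(e_1+e_2)/2$ and $t=0$. So for this family even safe adjustment is impossible.

**Convex Rules** The last example needs no Lipschitz assumption. It also separates uniform propriety from the classical criterion of finite fat-shattering dimension.

**Proposition 20.** *For every $k$, the family of all rules that are convex in the prediction is uniformly proper. For $k\ge4$ and every $D$, there are $D$ predictions at which its losses for class $k$ take every pattern in $\{0,\frac12\}^D$.*

*Proof.* Let $p_1,\dots,p_D$ be $\gamma$-shattered with witnesses $q$ and $t$. Mix $q$ with the uniform distribution at weight $\gamma/4$. Its coordinates become at least $\theta=\gamma/(4k)$, and the margin remains at least $\gamma/2$.

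Suppose that $k$ of the points, say $p_1,\dots,p_k$, have mutual distances below $\gamma\theta/2$. Take the rule for a labelling with $y_j=j$ for $j\le k$. The relative interior point $q$ minimizes $\sum_jq_j\ell(\cdot,j)$. By the sum rule for subdifferentials in the affine hull of $\Delta$, there are subgradients $G_j$ of $\ell(\cdot,j)$ at $q$ with $\sum_jq_jG_j=0$. Boundedness gives $|\langle G_j,x\rangle|\le\|x\|/\theta$ for vectors $x$ with zero sum. Then
$$\langle t,q\rangle\ge\sum_jq_j\ell(p_j,j)\ge\ell(q,q)+\sum_jq_j\langle G_j,p_j-p_1\rangle>\ell(q,q)-\gamma/2,$$
which is a contradiction. Compactness of $\Delta$ now bounds $D$, and Theorem 19 applies.

For the second claim, let $x_i=8^{-i}$, $z_i=8^{i-D-1}$ and $p_i=(x_i,z_i,1-x_i-z_i,0,\dots,0)$. Given $U\subseteq[D]$, define
$$\ell(a,k)=\max\Big\{0,\ \max_{i\in U}\Big(1-\frac{a_1}{4x_i}-\frac{a_2}{4z_i}\Big)\Big\}\quad\text{if }a_k=0,$$
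and let all other values be zero. This rule is proper because $\ell(q,q)=0$. It is convex because it is nonnegative and convex on a face of $\Delta$ and zero elsewhere. Finally, $\ell(p_i,k)$ is $\frac12$ for $i\in U$ and zero otherwise. □

## 8 Conclusion

Adjustment asks only that the average prediction be correct. It was known to be achievable at no risk for one Bregman divergence at a time. This paper characterized the families of $[0,1]$-valued proper scoring rules for which it can be achieved safely from finitely many labels. They are the uniformly proper families, or equivalently those whose shattering dimension is finite at every scale. The same families allow safe calibration and omniprediction against finitely many classifiers. Adjustment and omniprediction also have polynomially related label complexities, uniformly over the family and the number of classes.

The common bound on the losses cannot simply be dropped. All positive multiples of Brier score share one BGA, while $\Pi_m$ is infinite for that family. For strictly positive classifiers, log loss can still be added to any uniformly proper family by Theorem 10(c).

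Several problems remain. The exponents in Theorem 17 are large, and no attempt was made to optimize them. The polynomial comparison does not include calibration, for which the procedure given here uses a number of labels exponential in $k$. The procedures also come from a minimax argument. It is open whether an efficient safe adjuster always yields an efficient omnipredictor.
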